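\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Wisdom of the Crowd without Full Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Mueller-Frank and Pai show how a principal who does not know the information structure can learn which of $L$ states is true. She collects every agent's belief and asks $L$ agents to predict the average belief. Their theorem requires the beliefs to span $\mathbb{R}^L$ and the limiting average belief to differ across states. We give a procedure that uses the same reports and does not need the rank condition. With conditionally independent signals it needs neither condition: for every such information structure, however heterogeneous the agents, its output converges almost surely to the posterior of a Bayesian who knows the structure and sees all the signals. The procedure rests on an identity that holds under every common prior: in an explicit pairwise comparison, the true state's expected margin over any rival is proportional to the agents' expected disagreement about the two. The identity also yields finite-sample confidence sets for the state that involve no unknown constants.
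\end{abstract}

\maketitle

\section{Introduction}
Polls, juries and forecasting panels all rest on the hope that many partly informed people together know more than any one of them. An outsider who wants to use this knowledge faces a difficulty. Each opinion mixes private evidence with a prior that she does not observe. Even the whole distribution of beliefs in an infinite population can therefore be consistent with more than one state of the world \citep{PSM17,ABS20}.

One remedy is to ask people what they think others believe. \citet{CMP21}, henceforth CMP, make this work for any finite number $L$ of states. Their Population-Mean-Based Aggregation (PMBA) picks $L$ agents with linearly independent beliefs and asks each to predict the population average belief. Inverting the matrix of these beliefs reveals what the average would be in each state, and the observed average then identifies the state. Their main theorem allows the agents to be heterogeneous and their signals to be weakly correlated.

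This method has two limitations. First, the beliefs must span $\mathbb{R}^L$. That fails, for instance, if there are three states and everyone runs the same binary test. The state-contingent averages are then no longer determined by the linear system. Second, these averages must stay apart as the population grows. That fails if informed agents are rare or signals are weak, even when the signals jointly determine the state. We ask whether these limitations come from the reports or from the way they are used.

We show that they come largely from the way the reports are used. Our procedure, \emph{Pairwise Surprise Aggregation} (PSA), asks the same questions as PMBA of no more agents. It compares states two at a time, and does not need to reconstruct the average belief in states that did not occur.

\subsection{Summary of Model and Results}
We work in the model of CMP, with finitely many states, arbitrary signal spaces, and a common prior known only to the agents. There are three results.
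\begin{enumerate}
\item \textbf{Recovery without full rank.} Under CMP's limited-correlation and separation assumptions, PSA recovers the state whenever PMBA can be run. It also recovers the state at every rank, provided that either no state is ruled out by almost everyone, or the principal knows some bound, however weak, on the rate at which correlation vanishes (Theorem~\ref{thm:state}).
\item \textbf{Full aggregation.} If signals are conditionally independent, no other assumption is needed. The output of PSA converges almost surely to the full-information posterior (Theorem~\ref{thm:posterior}). In particular, PSA learns the state whenever it can be learned at all.
\item \textbf{Finite populations.} Under conditional independence, the pairwise comparisons give a confidence set that is valid for every population size and every information structure. They also give an exponential error bound in which no condition number appears (Proposition~\ref{prop:finite}).
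\end{enumerate}

The idea is as follows. Fix two states $k$ and $l$. Say that an agent leans toward $k$ if her own odds of $k$ against $l$ exceed the odds she expects to see in the average belief. When two agents disagree about these odds, one is above the other by exactly as much as the other is below her. Conditional on state $k$, however, Bayes' rule gives relatively more weight to signals that produce high odds. With the right normalization, the two contributions add up to a square. So in state $k$ the crowd leans toward $k$ on average, whatever the agents believe about the remaining states.

\section{Pairwise Surprise Aggregation}\label{sec:psa}
This section sets out the model, the pairwise comparison and the procedure. Its proofs are in Appendix~\ref{app:psa}.

\subsection{Model and Notation}
The state $\omega$ lies in $\Omega=\{1,\dots,L\}$, where $L\ge2$. Each agent $i=1,2,\dots$ sees a signal $s_i$ in an arbitrary measurable space. The common prior $P$ is the joint law of the state and the signals, and $p_k=P(\omega=k)>0$. We write $P_k$ and $\E_k$ for probability and expectation given $\omega=k$, and $\one_k$ for the point mass on $k$.

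The principal surveys the first $n$ agents, who report truthfully. Agent $i$'s belief, the average belief, and agent $i$'s expectation of that average are
\[
\mu_i=P(\omega=\cdot\mid s_i),\qquad \hat\mu=\frac1n\sum_{i=1}^n\mu_i,\qquad \alpha_i=\E[\hat\mu\mid s_i].
\]
All three lie in $\Delta(\Omega)$. Let $M_k=\E_k[\hat\mu]$, with coordinates $M_{kl}$. Thus $M_{kl}$ is the expected average belief in $l$ when the state is $k$. We suppress the dependence on $n$ of $\hat\mu$, $\alpha_i$, $M$ and the quantities built from them.

We measure correlation by
\[
\rho_n=\frac1{n^2}\sum_{i,j\le n}\ \max_k\ \sup_{B,B'}\bigl|P_k(s_i\in B,\,s_j\in B')-P_k(s_i\in B)P_k(s_j\in B')\bigr|.
\]
If signals are conditionally independent, then $\rho_n\le1/n$.

\subsection{Pairwise Margins}
Fix states $k\ne l$. Let $w_i=\mu_{i,k}+\mu_{i,l}$ and $x_i=\mu_{i,k}/w_i$, with $x_i=1/2$ if $w_i=0$. So $x_i$ is agent $i$'s probability of $k$ given that the state is $k$ or $l$. The \emph{margin of $k$ over $l$} is
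\begin{equation}\label{eq:margin}
S_{kl}=\frac1n\sum_{i=1}^nY_i,\qquad Y_i=x_i\,\alpha_{i,l}-(1-x_i)\,\alpha_{i,k}.
\end{equation}
Note that $|Y_i|\le1$ and $S_{lk}=-S_{kl}$. Write $\sigma_{kl}=\E_k[S_{kl}]$. All our results rest on the next lemma, which places no restriction on $P$.

\begin{lemma}\label{lem:identity}
For every $P$, every $n$ and all $k\neq l$,
\[
\sigma_{kl}=\frac1{2p_kn^2}\sum_{i,j\le n}\E\bigl[w_iw_j(x_i-x_j)^2\bigr]\ge0
\qquad\text{and}\qquad
\frac1n\sum_{i\le n}\E_k[Y_i^2]\le2\sigma_{kl}.
\]
\end{lemma}

To bound the expected margin from below, define
\[
\gamma_{kl}=M_{kl}\,(M_{kk}M_{ll}-M_{kl}M_{lk}),\qquad
\delta_{kl}=\biggl(\frac1n\sum_{i\le n}\E\Bigl[\Bigl(\frac{\mu_{i,k}}{p_k}-\frac{\mu_{i,l}}{p_l}\Bigr)^2\Bigr]\biggr)^{1/2}.
\]
Let $d_{kl}$ be the average, over $i\le n$, of the total variation distance between the laws of $s_i$ under $P_k$ and $P_l$.

\begin{lemma}\label{lem:lower}
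We have $\sigma_{kl}\ge\gamma_{kl}-2\rho_n/p_k$. If signals are conditionally independent, then $\sigma_{kl}\ge\gamma_{kl}-1/n$.
\end{lemma}

\begin{lemma}\label{lem:geometry}
For every $P$, every $n$ and all $k\ne l$:
\begin{enumerate}
\item $M_{kk}\ge p_k$;
\item $\gamma_{kl}\ge p_kp_l\,M_{kl}\,\delta_{kl}^2$;
\item $|M_{kl}/p_l-M_{kk}/p_k|\le\delta_{kl}/\sqrt{p_k}$;
\item $\|M_k-M_l\|_1\le2d_{kl}\le\delta_{kl}\le\bigl(\|M_k-M_l\|_1/\min\{p_k,p_l\}\bigr)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{example}\label{ex:binary}
There are three equally likely states. Signals are binary and conditionally i.i.d., and are high with probability $1/4$, $1/2$ and $3/4$ in states $1$, $2$ and $3$. A high signal gives the belief $(1,2,3)/6$ and, as $n\to\infty$, the expectation $(11,12,13)/36$. A low signal gives the same vectors in reverse order. The beliefs have rank two, so PMBA cannot be run.

Suppose the state is $2$. No agent thinks it the most likely state. The average belief and the average expectation both tend to the uniform distribution, so in the limit no state gets more belief than predicted. Yet
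\[
S_{21}\to\frac12\Bigl(\frac23\cdot\frac{11}{36}-\frac13\cdot\frac{12}{36}\Bigr)+\frac12\Bigl(\frac25\cdot\frac{13}{36}-\frac35\cdot\frac{12}{36}\Bigr)=\frac1{54},
\]
and by symmetry $S_{23}\to1/54$. State $2$ wins both of its comparisons.
\end{example}

\subsection{PSA Procedure}
Our first theorem uses two assumptions.

\begin{assumption}[Vanishing average correlation]\label{ass:corr}
$\rho_n\to0$.
\end{assumption}

CMP's Assumption~1(2) requires, for each $\epsilon>0$, a number $n(\epsilon)$ such that for every $i$ at most $n(\epsilon)$ indices $j$ contribute a term larger than $\epsilon$ to the sum defining $\rho_n$. This gives $\rho_n\le\epsilon+n(\epsilon)/n$, so it implies Assumption~\ref{ass:corr}.

\begin{assumption}[Separation]\label{ass:sep}
$\liminf_n\|M_k-M_l\|_1>0$ for all $k\ne l$.
\end{assumption}

This is CMP's Assumption~2, except that we do not need $M_k$ to converge. By Lemma~\ref{lem:geometry}(4) it is equivalent to $\liminf_n d_{kl}>0$. For identically distributed signals it therefore says only that different states generate different signal distributions. We do not impose CMP's other two conditions, mutual absolute continuity (their Assumption~1(1)) and full rank (their Assumption~3).

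The procedure uses a sequence of positive cutoffs $\tau_n\to0$ with $\tau_n\ge n^{-1/4}$ for large $n$. One may take $\tau_n=n^{-1/4}$.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Procedure 1.} Pairwise Surprise Aggregation
\begin{enumerate}
\item Collect $\mu_1,\dots,\mu_n$ and compute $\hat\mu$.
\item Let $I_n$ be the set of $i\le n$ such that $\mu_i$ is not in the linear span of $\mu_1,\dots,\mu_{i-1}$. Collect $\alpha_i$ from the at most $L$ agents in $I_n$.
\item Let $\hat A$ be the linear map on the span of the beliefs with $\hat A\mu_i=\alpha_i$ for $i\in I_n$. Compute margins $\hat S_{kl}$ from \eqref{eq:margin}, using $\hat A\mu_i$ in place of $\alpha_i$ for every $i\le n$.
\item \emph{Admit} state $l$ if $\hat\mu_l\ge\tau_n$. If $|I_n|=L$, require also that $\hat\mu_l\ge\frac12\hat M_{ll}$, where $\hat M_{ll}=(\hat A\one_l)_l$.
\item An admitted state $l$ \emph{survives} if $\hat S_{kl}\le(\log n)^2/n$ for every admitted $k\ne l$.
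\item Let $m=\lfloor n^{1/3}\rfloor$. Output the distribution $\hat\pi^n$ on the surviving states with
\[
\hat\pi^n_l\ \propto\ \hat\mu_l\prod_{i=1}^m\frac{\mu_{i,l}}{\hat\mu_l}.
\]
If no survivor has positive weight, output $\hat\mu$.
\end{enumerate}
\end{minipage}}
\end{center}

Step~4 is there because a margin measures disagreement. If almost everyone agrees that $l$ is impossible, the true state's margin over $l$ is close to zero, and $l$ has to be removed directly. Step~6 matters only when several states survive, which is the subject of Section~\ref{sec:full}.

Let $R$ be the event that $\mu_1,\mu_2,\dots$ span $\mathbb{R}^L$. PMBA can be run for large $n$ exactly when $R$ occurs.

\begin{theorem}\label{thm:state}
Suppose that $P$ satisfies Assumptions~\ref{ass:corr} and~\ref{ass:sep}. Then:
\begin{enumerate}
\item $P\bigl(R\cap\{\hat\pi^n\ne\one_\omega\}\bigr)\to0$.
\item $P(\hat\pi^n=\one_\omega)\to1$, whatever the rank of the beliefs, if either
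\begin{enumerate}
\item $\liminf_nM_{kl}>0$ for all $k\neq l$, or
\item $\rho_n/\tau_n^2\to0$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Part~(1) gives the conclusion of CMP's Theorem~1 whenever their procedure is defined.\footnote{Their rank assumption concerns the support of each agent's belief. With heterogeneous agents it does not ensure that $P(R)=1$; see Example~\ref{ex:rank}.} Part~(2) removes the rank condition. Condition~(a) holds, for example, if signals are identically distributed with mutually absolutely continuous laws across states. Condition~(b) always holds under conditional independence. It can also be met for any given function $n(\cdot)$ in CMP's assumption: take
\[
\tau_n=\max\Bigl\{n^{-1/4},\ \inf_{\epsilon>0}\bigl(\epsilon+n(\epsilon)/n\bigr)^{1/3}\Bigr\}.
\]
This one choice works for every prior that satisfies their Assumption~1(2) with that function, together with their Assumption~2.

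The theorem leaves one case open. It arises when, all at once, the beliefs have deficient rank, some $M_{kl}$ approaches zero along a subsequence, and correlation decays too slowly for the chosen cutoffs.

\section{Full Aggregation under Conditional Independence}\label{sec:full}
We now drop Assumption~\ref{ass:sep}. The signals may then fail to determine the state, so the right benchmark is the full-information posterior
\[
\pi^n=P(\omega=\cdot\mid s_1,\dots,s_n).
\]
By martingale convergence, $\pi^n$ tends almost surely to $\pi^\infty=P(\omega=\cdot\mid s_1,s_2,\dots)$.

\begin{assumption}[Conditional independence]\label{ass:ind}
The signals are mutually independent under each $P_k$.
\end{assumption}

Each agent may have her own experiment. An experiment may be uninformative, may fail to distinguish some states, or may rule states out.

\begin{theorem}\label{thm:posterior}
For every $P$ that satisfies Assumption~\ref{ass:ind}, $\|\hat\pi^n-\pi^n\|_1\to0$ almost surely.
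\end{theorem}

Suppose that some sequence of rules, which may use $P$ and all the signals, recovers the state in probability. Then $\pi^\infty=\one_\omega$, so PSA recovers the state almost surely. No procedure can therefore learn the state on a larger set of conditionally independent structures.

This set has a classical description. Two product measures with mutually absolutely continuous factors are mutually singular if and only if the squared Hellinger distances between the factors have infinite sum \citep{Kakutani48}. Under absolute continuity, then, PSA learns the state exactly when this sum diverges for every pair of states. Assumption~\ref{ass:sep} requires it to grow linearly. For instance, take two states and let agent $i$'s binary signal be correct with probability $\frac12+\frac1{4\sqrt i}$. The average belief tends to the prior in both states, and PSA still learns the state.

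The proof uses two lemmas. The first controls the error from asking only the agents in $I_n$, and is also used for Theorem~\ref{thm:state}. Let $\eta_n$ be the largest of the numbers $|\hat S_{kl}-S_{kl}|$ and, if $|I_n|=L$, the numbers $|\hat M_{ll}-M_{ll}|$.

\begin{lemma}\label{lem:interp}
For every $P$, $\eta_n=O_P(\sqrt{\rho_n})$. Under Assumption~\ref{ass:ind}, $\sup_nn\eta_n<\infty$ almost surely.
\end{lemma}

The second says that the true state is unlikely to lose a comparison by much more than $1/n$, however weak the signals are.

\begin{lemma}\label{lem:tail}
Under Assumption~\ref{ass:ind}, for all $n$, all $k\ne l$ and all real $t$,
\[
P_k\bigl(nS_{kl}\le\tfrac12n\sigma_{kl}-t\bigr)\le e^{-2t/5}.
\]
\end{lemma}

They are proved in Appendices~\ref{app:psa} and~\ref{app:full}, respectively.

\begin{proof}[Proof of Theorem~\ref{thm:posterior}]
In Steps~1 and~2 we fix $k$ and work under $P_k$. Apply Hoeffding's inequality to $\hat\mu$, and Lemma~\ref{lem:tail} with $t=5\log n$ to the margins. The failure probabilities are $O(n^{-2})$. By the Borel--Cantelli lemma and Lemmas~\ref{lem:lower} and~\ref{lem:interp}, almost surely, for all large $n$ and all $l\ne k$,
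\begin{equation}\label{eq:as}
\|\hat\mu-M_k\|_\infty\le\sqrt{\frac{\log n}{n}},\qquad
\hat S_{kl}\ge\frac{\gamma_{kl}}2-\frac{6\log n}{n}.
\end{equation}

\textbf{Step 1: The true state eventually survives.} We have $M_{kk}\ge p_k$, $\tau_n\to0$ and $\eta_n\to0$. By \eqref{eq:as}, $k$ is therefore admitted for all large $n$. Since $\gamma_{kl}\ge0$, we also have $\hat S_{lk}=-\hat S_{kl}\le6(\log n)/n$. So $k$ survives for all large $n$.

\textbf{Step 2: Among survivors, $\hat\mu$ is nearly proportional to the prior.} Let $n$ be large and let $l\ne k$ survive. Because $l$ is admitted, \eqref{eq:as} gives $M_{kl}\ge\frac12n^{-1/4}$. Because $k$ is admitted, $\hat S_{kl}\le(\log n)^2/n$, and \eqref{eq:as} gives $\gamma_{kl}\le3(\log n)^2/n$. By Lemma~\ref{lem:geometry}(2),
\[
\delta_{kl}^2\le\frac{6}{p_kp_l}\,n^{-3/4}(\log n)^2.
\]
Put $r_l=\hat\mu_l/p_l$. Lemma~\ref{lem:geometry}(3) and \eqref{eq:as} give $|r_l-r_k|=O(n^{-3/8}\log n)$, while $r_k\ge1-o(1)$. Since $m\le n^{1/3}$ and $1/3<3/8$, the numbers $\theta_l=(r_k/r_l)^{m-1}$ satisfy
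\begin{equation}\label{eq:theta}
\max_{l\text{ survives}}|\theta_l-1|\to0\quad\text{almost surely.}
\end{equation}

\textbf{Step 3: Every state in the support of $\pi^\infty$ eventually survives.} Let $B_l$ be the event that $l$ fails to survive for infinitely many $n$. This event depends only on the signals, and $P_l(B_l)=0$ by Step~1. Hence
\[
\int_{B_l}\pi^\infty_l\,dP=P\bigl(B_l\cap\{\omega=l\}\bigr)=0.
\]
So $\pi^\infty_l=0$ almost surely on $B_l$.

\textbf{Step 4: Conclusion.} The law of $s_i$ under $P_l$ has density $\mu_{i,l}/p_l$ with respect to its law under $P$. By conditional independence, $\pi^m_l\propto p_l\prod_{i\le m}(\mu_{i,l}/p_l)$. The weights in Step~6 of the procedure are therefore proportional to $\theta_l\pi^m_l$ for survivors, and are zero for other states. By \eqref{eq:theta}, Step~3 and $\pi^m\to\pi^\infty$, this vector of weights converges almost surely to $\pi^\infty$. So does its normalization $\hat\pi^n$, and so does $\pi^n$.
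\end{proof}

The convergence holds for each fixed $P$. We do not claim a rate that is uniform in $P$.

\section{Finite-Sample Guarantees}\label{sec:finite}
For a fixed population the principal can work with the margins directly. Consider two ways of obtaining them.
\begin{enumerate}
\item[(i)] She collects $\alpha_i$ from everyone. Put $\tilde S=S$ and $b=0$.
\item[(ii)] Among the reported beliefs she picks a basis of their span that has the largest volume, and she collects $\alpha_i$ from those at most $L$ agents. She extends the answers linearly, as in Step~3, to obtain margins $\tilde S$. Put $b=L+1$.
\end{enumerate}
The basis in (ii) is a barycentric spanner in the sense of \citet{AK08}.

\begin{proposition}\label{prop:finite}
Under Assumption~\ref{ass:ind}, the following hold for every $n$ and every state $k$.
\begin{enumerate}
\item For $\epsilon\in(0,1)$, the set
\[
C=\Bigl\{u\in\Omega:\ n\tilde S_{lu}<b+\tfrac52\log\tfrac{L-1}{\epsilon}\ \text{ for all }l\ne u\Bigr\}
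\]
satisfies $P_k(k\in C)\ge1-\epsilon$.
\item $\displaystyle P_k\bigl(\tilde S_{kl}>0\text{ for all }l\ne k\bigr)\ge1-\sum_{l\ne k}\exp\Bigl(-\frac{n\gamma_{kl}-1-2b}{5}\Bigr)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first check that $|\tilde S_{kl}-S_{kl}|\le b/n$. In case~(ii), Cramer's rule and the maximality of the volume show that every reported belief has coefficients in $[-1,1]$ in the chosen basis. By \eqref{eq:resid} in Appendix~\ref{app:psa}, there is a linear map $A$ with $\|\alpha_i-A\mu_i\|_\infty\le1/n$ for all $i$. Each interpolated answer is thus within $L/n$ of $A\mu_i$, and so within $(L+1)/n$ of $\alpha_i$. The claim follows from \eqref{eq:margin}.

For (1), let $t=\frac52\log\frac{L-1}\epsilon$. If $k\notin C$, then $nS_{kl}\le-t\le\frac12n\sigma_{kl}-t$ for some $l\neq k$. Apply Lemma~\ref{lem:tail} and a union bound. For (2), $\tilde S_{kl}\le0$ implies $nS_{kl}\le b$. Apply Lemma~\ref{lem:tail} with $t=\frac12n\sigma_{kl}-b$, then Lemma~\ref{lem:lower} and a union bound.
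\end{proof}

The principal can compute $C$ without knowing anything about the prior or the strength of the signals. CMP's finite-sample guarantee allows noisy reports, but it depends on the smallest eigenvalue of the design matrix and is vacuous at deficient rank. The bound in part~(2) depends only on $2\times2$ blocks of $M$.

\section{Extensions}
We record two short extensions.

\subsection{Public Information}
Shared news generally violates Assumption~\ref{ass:corr}. It causes no difficulty if every agent sees it, as \citet{Kong24} observes for two states.

\begin{corollary}
Suppose that $s_i=(z,t_i)$, where $z$ takes countably many values and the $t_i$ are independent given $(\omega,z)$. Then $\|\hat\pi^n-\pi^n\|_1\to0$ almost surely. The principal need not observe $z$.
\end{corollary}

\begin{proof}
Given $z$, the reports and $\pi^n$ are those generated by the prior $P(\cdot\mid z)$, which satisfies Assumption~\ref{ass:ind}. States of conditional probability zero are never admitted. If there are such states, the second test in Step~4 is not applied. The proof of Theorem~\ref{thm:posterior} needs only that the true state passes this test, so it applies to the remaining states.
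\end{proof}

\subsection{Misspecified Expectations}
Suppose that every agent answers the second question, and that agent $i$ reports $\alpha_i+\zeta_i\in\Delta(\Omega)$. Given the state and all the signals, let the errors $\zeta_i$ be independent, with conditional means of sup norm at most $\beta$. The bias may thus depend on the agent's belief.

\begin{corollary}
Suppose that Assumption~\ref{ass:corr} holds and that $\beta<\liminf_n\gamma_{kl}$ for all $k\neq l$. Then, with probability tending to one, the true state has a positive reported margin over every other state.
\end{corollary}

\begin{proof}
The errors add $\frac1n\sum_i\bigl(x_i\zeta_{i,l}-(1-x_i)\zeta_{i,k}\bigr)$ to $S_{kl}$. This term has conditional mean at least $-\beta$ and conditional variance at most $1/n$. Under $P_k$ we have $S_{kl}\ge\gamma_{kl}-o_P(1)$, by Lemma~\ref{lem:lower} and \eqref{eq:cov} in Appendix~\ref{app:psa}.
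\end{proof}

\section{Related Literature and Conclusions}
The use of predictions about other respondents goes back to the Bayesian Truth Serum \citep{Prelec04} and the Surprisingly Popular rule \citep{PSM17}. \citet{WMH22} apply the comparison of actual and predicted answers to probability forecasts. When $L=2$, our margin $S_{kl}$ is the average belief in $k$ minus the average prediction of that belief, so it reduces to this known comparison. With more states, CMP show by example that the most surprising state can be the wrong one. Formula~\eqref{eq:margin} extends the comparison to any number of states. To our knowledge, this formula and Lemma~\ref{lem:identity} are new.

CMP is the closest paper. The model and the two questions are theirs. So is the observation that $\alpha_i$ is asymptotically linear in $\mu_i$, on which Steps~2 and~3 of our procedure rely. They also show that, in a fixed finite population with general correlation, no finite order of beliefs determines the full-information posterior. By Theorem~\ref{thm:posterior}, at most $L$ second-order expectations suffice in the limit under conditional independence.

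\citet{PM22}, building on \citet{Samet98}, and \citet{Libgober23} identify the information structure from each type's prediction of the whole distribution of types. Libgober recovers the prior even when there are more states than signals. Deficient rank was thus already known to be surmountable with these richer reports, when signals are conditionally i.i.d.\ and take finitely many values. Our results use only predictions of the mean, and they allow heterogeneous agents, arbitrary signal spaces and, in Theorem~\ref{thm:state}, correlation.

The full-information posterior is also the benchmark in robust forecast aggregation \citep{ABS18,CPT26}. For two states, \citet{Kong24} approaches it with second-order expectations when there are many conditionally i.i.d.\ agents, and with expectations of unbounded order when there are two conditionally independent agents. \citet{FMNW25} reach it in an additive signal model with queries whose order grows with the population. The product formula in Step~6 is standard \citep{Bordley82}, and substituting the average belief for the unknown prior is the average-prior scheme of \citet{ABS18}. What we add is that the pairwise comparisons remove every state for which this substitution is not accurate enough.

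In sum, the two questions of CMP carry more information than matrix inversion extracts from them. Under conditional independence they carry, in the limit, everything the crowd knows about the state. We leave open the remaining case described after Theorem~\ref{thm:state}, and the smallest number of agents who must answer the second question.

\appendix

\section{Proofs from Section~\ref{sec:psa}}\label{app:psa}
We use two facts throughout. The first is Bayes' rule: for bounded measurable $f$,
\begin{equation}\label{eq:bayes}
p_k\,\E_k[f(s_i)]=\E[\mu_{i,k}f(s_i)].
\end{equation}
The second is that, for measurable $f_i$ and $g_j$ with values in $[0,1]$,
\begin{equation}\label{eq:cov}
\Bigl|\Cov_k\Bigl(\frac1n\sum_{i\le n}f_i(s_i),\ \frac1n\sum_{j\le n}g_j(s_j)\Bigr)\Bigr|\le\rho_n.
\end{equation}
To see this, write $f_i$ as the integral over $t\in[0,1]$ of the indicator of $\{f_i>t\}$, do the same for $g_j$, and use the definition of $\rho_n$. In particular, $\Var_k(\hat\mu_l)\le\rho_n$. Since $Y_i$ is a function of $s_i$ with values in $[-1,1]$, also $\Var_k(S_{kl})\le4\rho_n$.

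We write $X_n=O_P(a_n)$ if for each $\epsilon>0$ there is a constant $c$ with $P(|X_n|>ca_n)\le\epsilon$ for all large $n$. Because $P_k\le P/p_k$, such a bound under $P$ also holds under each $P_k$.

\subsection{Proof of Lemma~\ref{lem:identity}}
We have $\mu_{j,k}=w_jx_j$ and $\mu_{j,l}=w_j(1-x_j)$, so $x_i\mu_{j,l}-(1-x_i)\mu_{j,k}=w_j(x_i-x_j)$. Since $x_i$ is a function of $s_i$,
\begin{equation}\label{eq:Y}
Y_i=\E\Bigl[\frac1n\sum_{j}w_j(x_i-x_j)\Bigm|s_i\Bigr].
\end{equation}
By \eqref{eq:bayes} and iterated expectations,
\[
p_k\sigma_{kl}=\frac1n\sum_i\E[w_ix_iY_i]=\frac1{n^2}\sum_{i,j}\E\bigl[w_iw_j\,x_i(x_i-x_j)\bigr].
\]
Exchange $i$ and $j$ and average the two expressions. This gives the identity, because $x_i(x_i-x_j)+x_j(x_j-x_i)=(x_i-x_j)^2$.

Next, Jensen's inequality in \eqref{eq:Y} and $w_j^2\le w_j$ give $Y_i^2\le\E[\frac1n\sum_jw_j(x_i-x_j)^2\mid s_i]$. Using \eqref{eq:bayes} and $\mu_{i,k}\le w_i$, we obtain
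\[
\frac{p_k}n\sum_i\E_k[Y_i^2]\le\frac1{n^2}\sum_{i,j}\E\bigl[w_iw_j(x_i-x_j)^2\bigr]=2p_k\sigma_{kl}.
\]
This is the second claim. \qed

\subsection{Proof of Lemma~\ref{lem:lower}}
Let $h_i=w_ix_i(1-x_i)$, and let $\hat w$ and $\hat h$ be the averages of the $w_i$ and the $h_i$. From
\begin{equation}\label{eq:square}
(x-y)^2=x(1-y)+y(1-x)-x(1-x)-y(1-y)
\end{equation}
we get
\[
\Gamma:=\frac1{2n^2}\sum_{i,j}w_iw_j(x_i-x_j)^2=\hat\mu_k\hat\mu_l-\hat w\hat h.
\]
Lemma~\ref{lem:identity} says that $p_k\sigma_{kl}=\sum_up_u\E_u[\Gamma]$.

For each state $u$, put $W_u=\E_u[\hat w]=M_{uk}+M_{ul}$ and $H_u=\E_u[\hat h]$. Let primes denote an independent copy of the signal profile under $P_u$, and define
\[
G_u=\frac1{2n^2}\sum_{i,j}\E_u\bigl[w_iw_j'(x_i-x_j')^2\bigr]\ge0.
\]
By \eqref{eq:square}, $G_u=M_{uk}M_{ul}-W_uH_u$.

\textbf{Step 1: $\sum_up_uG_u\ge p_k\gamma_{kl}$.} Let $g=\frac1n\sum_i\E[\mu_{i,k}\mu_{i,l}]$. Since $w_ih_i=\mu_{i,k}\mu_{i,l}$, equation~\eqref{eq:bayes} gives
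\[
g=p_kM_{kl}=p_lM_{lk}=p_kH_k+p_lH_l.
\]
Every $G_u$ is nonnegative, and $W_k,W_l\le1$. Hence
\begin{align*}
\sum_up_uG_u&\ge W_l\,p_kG_k+W_k\,p_lG_l\\
&=g\,(W_lM_{kk}+W_kM_{ll}-W_kW_l)\\
&=g\,(M_{kk}M_{ll}-M_{kl}M_{lk})=p_k\gamma_{kl}.
\end{align*}

\textbf{Step 2: Comparing $G_u$ with $\E_u[\Gamma]$.} By \eqref{eq:cov},
\[
\E_u[\Gamma]-G_u=\Cov_u(\hat\mu_k,\hat\mu_l)-\Cov_u(\hat w,\hat h)\ge-2\rho_n.
\]
Together with Step~1, this proves the first claim. Under conditional independence, the terms with $i\ne j$ in $G_u$ and $\E_u[\Gamma]$ coincide. For $i=j$ we have $w_iw_i'(x_i-x_i')^2\le w_ix_i+w_i'x_i'$. Hence $G_u-\E_u[\Gamma]\le M_{uk}/n$. The second claim follows because $\sum_up_uM_{uk}=p_k$. \qed

\subsection{Proof of Lemma~\ref{lem:geometry}}
For tuples $f=(f_i(s_i))_{i\le n}$ and $g=(g_i(s_i))_{i\le n}$, use the inner product $\langle f,g\rangle=\frac1n\sum_i\E[f_ig_i]$. The constant tuple $1$ has norm one. Let $f^k=(\mu_{i,k}/p_k)_{i\le n}$. Then $\langle f^k,1\rangle=1$ and $\delta_{kl}=\|f^k-f^l\|$. By \eqref{eq:bayes},
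\[
M_{ku}=p_u\langle f^k,f^u\rangle\quad\text{for all }k,u.
\]

(1) By Cauchy--Schwarz, $\|f^k\|\ge1$, so $M_{kk}\ge p_k$. This inequality is well known; see \citet{FK14}.

(2) The quantity $M_{kk}M_{ll}-M_{kl}M_{lk}$ is $p_kp_l$ times the Gram determinant of $(f^k,f^l)$. That determinant equals the Gram determinant of $(f^k,f^k-f^l)$, which is
\[
\delta_{kl}^2\,\min_{t\in\mathbb{R}}\|f^k-t(f^k-f^l)\|^2.
\]
Each vector in the minimum has inner product one with $1$, so its norm is at least one.

(3) The left side equals $|\langle f^k,f^l-f^k\rangle|$, and $\|f^k\|^2=M_{kk}/p_k\le1/p_k$.

(4) We have $2d_{kl}=\langle|f^k-f^l|,1\rangle\le\delta_{kl}$. The tuples $p_uf^u$ are nonnegative and sum to $1$, so $\|M_k-M_l\|_1=\sum_u|\langle f^k-f^l,p_uf^u\rangle|\le2d_{kl}$. Finally,
\[
\delta_{kl}^2=\frac{M_{kk}-M_{lk}}{p_k}+\frac{M_{ll}-M_{kl}}{p_l},
\]
which gives the last inequality. \qed

\subsection{Proof of Lemma~\ref{lem:interp}}
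Define the linear map $Av=\sum_uv_uM_u$ and the residuals $e_i=\alpha_i-A\mu_i$. Since $A\mu_i=\E[M_\omega\mid s_i]$, we have $e_i=\E[\hat\mu-M_\omega\mid s_i]$. Jensen's inequality and \eqref{eq:cov} give $\E\|e_i\|_\infty\le L\sqrt{\rho_n}$ for every $i\le n$. Under Assumption~\ref{ass:ind}, $\E[\mu_j\mid s_i]=\sum_u\mu_{i,u}\E_u[\mu_j]$ for $j\ne i$, so
\begin{equation}\label{eq:resid}
\|e_i\|_\infty=\frac1n\Bigl\|\mu_i-\sum_u\mu_{i,u}\E_u[\mu_i]\Bigr\|_\infty\le\frac1n.
\end{equation}

The sets $I_n$ increase to a set $I$ with at most $L$ elements. Let $N=\max I$ and
\[
K=\max\Bigl\{\sum_{i\in I}|c_i|:\ \sum_{i\in I}c_i\mu_i\in\Delta(\Omega)\Bigr\}.
\]
The vectors $(\mu_i)_{i\in I}$ are linearly independent, so $K$ is finite. Neither $K$ nor $N$ depends on $n$. If $v=\sum_{i\in I_n}c_i\mu_i$, then $\hat Av-Av=\sum_{i\in I_n}c_ie_i$. Apply this to $v=\mu_j$ for $j\le n$ and, if $|I_n|=L$, to $v=\one_l$. With \eqref{eq:margin}, this gives
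\[
\eta_n\le K\max_{i\in I_n}\|e_i\|_\infty+\frac1n\sum_{i\le n}\|e_i\|_\infty.
\]
Under Assumption~\ref{ass:ind}, it follows that $n\eta_n\le K+1$.

In general, the second term is $O_P(\sqrt{\rho_n})$ by Markov's inequality. For the first, fix $\epsilon>0$ and choose an integer $c$ with $P(\max\{K,N\}>c)\le\epsilon$. Outside this event, and for $n\ge c$, the first term is at most $c\sum_{i\le c}\|e_i\|_\infty$. This bound has expectation at most $c^2L\sqrt{\rho_n}$, and Markov's inequality applies again. \qed

\subsection{Proof of Theorem~\ref{thm:state}}
Fix $k$ and work under $P_k$.

\textbf{Step 1: The true state is admitted.} By \eqref{eq:cov}, $\hat\mu-M_k=O_P(\sqrt{\rho_n})$. Moreover $M_{kk}\ge p_k$, $\tau_n\to0$, and $\eta_n\to0$ in probability by Lemma~\ref{lem:interp}. So $k$ is admitted with probability tending to one.

\textbf{Step 2: A lower bound on its margins.} By Assumption~\ref{ass:sep} and Lemma~\ref{lem:geometry}(2) and~(4), there is $c>0$ with $\gamma_{kl}\ge cM_{kl}$ for all $l\ne k$ and all large $n$. Lemmas~\ref{lem:lower} and~\ref{lem:interp} and the bound $\Var_k(S_{kl})\le4\rho_n$ then give
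\begin{equation}\label{eq:key}
\hat S_{kl}\ge cM_{kl}-O_P(\sqrt{\rho_n})\ge c\,\hat\mu_l-O_P(\sqrt{\rho_n}).
\end{equation}

\textbf{Step 3: Every admitted rival loses.} Let $l\ne k$ be admitted. We bound $\hat\mu_l$ from below in each case of the theorem.
\begin{itemize}
\item On $R$ we have $|I_n|=L$ for large $n$. Then $\hat\mu_l\ge\frac12(M_{ll}-\eta_n)\ge\frac12p_l-o_P(1)$.
\item Under (a), $\hat\mu_l\ge\liminf_nM_{kl}-o_P(1)$.
\item Under (b), $\hat\mu_l\ge\tau_n$, and both $\sqrt{\rho_n}$ and $(\log n)^2/n$ are $o(\tau_n)$.
\end{itemize}
In each case, \eqref{eq:key} shows that, outside an event of vanishing probability, $\hat S_{kl}>(\log n)^2/n$ for every admitted $l\ne k$. In the first case this conclusion is restricted to $R$.

\textbf{Step 4: Conclusion.} When Steps~1 and~3 both apply, no $l\ne k$ survives. State $k$ does survive, because $\hat S_{lk}<0$ for every admitted $l\neq k$. By \eqref{eq:bayes}, $\mu_{i,k}>0$ for all $i$, $P_k$-almost surely. So $k$ has positive weight in Step~6 of the procedure, and $\hat\pi^n=\one_k$. Averaging over $k$ completes the proof. \qed

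\section{Proofs from Section~\ref{sec:full}}\label{app:full}
\begin{proof}[Proof of Lemma~\ref{lem:tail}]
We use Bernstein's argument, with the second moment bound from Lemma~\ref{lem:identity}. Let $\lambda=2/5$, so that $e^\lambda-1-\lambda<1/10$. For $|y|\le1$, the power series of the exponential gives $e^{-\lambda y}\le1-\lambda y+y^2/10$. Each $Y_i$ is a function of $s_i$, so the $Y_i$ are independent under $P_k$. Therefore
\[
\E_k\bigl[e^{-\lambda nS_{kl}}\bigr]\le\exp\Bigl(-\lambda n\sigma_{kl}+\frac1{10}\sum_i\E_k[Y_i^2]\Bigr)\le e^{-n\sigma_{kl}/5}.
\]
By Markov's inequality, the probability in the lemma is at most $e^{\lambda(n\sigma_{kl}/2-t)}e^{-n\sigma_{kl}/5}=e^{-2t/5}$.
\end{proof}

\section{Two Counterexamples}

\begin{example}[Full-rank supports need not give full-rank reports]\label{ex:rank}
Modify Example~\ref{ex:binary} as follows. With probability $2^{-i-1}$, independently of everything else, agent $i$ instead receives a signal from a separate three-letter alphabet. It names the true state with probability $1/2$ and each other state with probability $1/4$. Every agent's belief now has full-rank support, and the limits of the $M_k$ are unchanged. So CMP's Assumptions~1--3 hold. But with probability at least $1/2$ no agent receives the new signal, and then PMBA can never be run. Their Theorem~1 should thus be read with the proviso that $P(R)=1$. By Theorem~\ref{thm:posterior}, PSA recovers the state almost surely in this example.
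\end{example}

\begin{example}[Separation and independence cannot both be dropped]
This is the familiar parity example; see, for instance, \citet{Kong24}. Let the states $1$ and $2$ be equally likely. Let $s_i$, for $i\ne3$, be independent fair bits that are independent of the state, and let $s_3=s_1+s_2+\omega$ modulo $2$. The signals are pairwise independent in each state, so $\rho_n\le1/n$. They also determine the state. Yet every $\mu_i$ and every $\alpha_i$ equals $(1/2,1/2)$, so no procedure based on these reports learns anything. Hence Assumption~\ref{ass:sep} cannot be omitted from Theorem~\ref{thm:state}(2), even when the signals determine the state. Nor can Assumption~\ref{ass:ind} be weakened to pairwise conditional independence in Theorem~\ref{thm:posterior}.
\end{example}

\end{document}
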